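# ESTIMATING DERIVATIVES FROM QUANTIZED DATA: A SHORT PROOF OF WAHBA'S THEOREM

Claude

*Autonomous unpublished manuscript*

Let $f$ be an unknown function in a reproducing kernel Hilbert space, let $N$ be a continuous linear functional, and suppose that the only data are bounds $a_i\le f(t_i)\le b_i$, $i=1,\dots,n$, which some function in the space satisfies. Wahba showed, under rank assumptions, that in the associated Gaussian model every estimate of $Nf$ obtained by maximizing the joint density has the form $N\hat f$, where $\hat f$ is a smoothest function within the bounds. This theorem and its converse are proved here by replacing the process with a random spline which has the same data and the same value of $N$, and whose density is a decreasing function of its roughness. No matrix is inverted and no conditional distribution is computed. The rank assumptions are not needed, provided the density of a singular normal distribution is taken on its support.

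## 1. Introduction

An instrument samples a signal $f(t)$, $0\le t\le 1$, at times $t_1,\dots,t_n$, and reports each sample with a few bits. The receiver therefore learns only that the vector

$$\vec f=(f(t_1),\dots,f(t_n))'$$

lies in a known set $\mathcal R$, typically the box

$$\mathcal R_{ab}=\{y: a_i\le y_i\le b_i,\ i=1,\dots,n\},\qquad -\infty<a_i\le b_i<\infty .$$

From this a quantity such as $f'(t_0)$ is to be estimated. One may differentiate a smoothest function consistent with the report, or one may regard the signal as a Gaussian process and maximize a likelihood. Wahba [9], who had in mind telemetry from a space probe, proved that the two methods agree. Her main result is Theorem 4 of [9], which rests on the description of the smoothest functions in Theorem 3 there. Her Theorems 1 and 2 are the polynomial spline case.

The proof in [9] works out a formula for each estimate and compares the formulas. We show instead that the two optimization problems are the same problem, so that neither has to be solved.

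In Section 2 we reduce the smoothing problem to finite dimensions by the usual projection. In Section 3 we state the main theorem and obtain it from a single identity, (3.4). We then compare the argument with earlier ones and give the sources of its ingredients. In Section 4 we specialize to derivatives. Only elementary facts about Hilbert spaces and normal random variables are assumed, together with the Wiener integral in Section 4.

## 2. The Smoothness Criterion and the Quadratic Program

Let $\mathcal H$ be a real Hilbert space of functions on $[0,1]$ with reproducing kernel $H(s,t)$. Let $\phi_1,\dots,\phi_m$ be orthonormal in $\mathcal H$, let $\mathcal Q_0$ be their span, and let $P_1$ be the orthogonal projection onto $\mathcal Q_1=\mathcal Q_0^\perp$. Put

$$\phi_\theta=\sum_{\nu=1}^m\theta_\nu\phi_\nu\quad(\theta\in\mathbb R^m),\qquad K(s,t)=H(s,t)-\sum_{\nu=1}^m\phi_\nu(s)\phi_\nu(t).$$

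The function $K_t=K(\cdot,t)$ equals $P_1H(\cdot,t)$, so that

$$g(t)=\langle K_t,g\rangle,\qquad g\in\mathcal Q_1. \tag{2.1}$$

Let $\mathcal R$ be any subset of $\mathbb R^n$. Call $f\in\mathcal H$ *admissible* if $\vec f\in\mathcal R$, and *smoothest* if it minimizes the roughness $\|P_1f\|^2$ among admissible functions. **We assume throughout that an admissible function exists.** In [9] the matrix $\Sigma=(K(t_i,t_j))$ is nonsingular and $\mathcal R=\mathcal R_{ab}$. The assumption is then automatic, because combinations of the $K_{t_i}$ take arbitrary values at the $t_i$.

Let $N$ be a continuous linear functional on $\mathcal H$. We treat it on the same footing as the samples, by setting

$$Lf=(Nf,\ f(t_1),\dots,f(t_n)).$$

Let $k_0\in\mathcal Q_1$ represent the restriction of $N$ to $\mathcal Q_1$, let $k_i=K_{t_i}$ for $i=1,\dots,n$, and let $V$ be the span of $k_0,\dots,k_n$. For $g\in\mathcal Q_1$ we have

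$$Lg=(\langle k_0,g\rangle,\dots,\langle k_n,g\rangle), \tag{2.2}$$

and hence

$$Lg=0\iff g\perp V. \tag{2.3}$$

**Lemma 1.** *The space $\mathcal Q_0+V$ contains an admissible function, and the smoothest functions are exactly its admissible members of least roughness.*

**Proof.** Write any $f\in\mathcal H$ as $\phi_\theta+v+w$, with $v\in V$, $w\in\mathcal Q_1$ and $w\perp V$. Deleting $w$ leaves $Lf$ unchanged, by (2.3), and lowers the roughness $\|v\|^2+\|w\|^2$ strictly unless $w=0$. ∎

**Theorem 1 (Ritter, Wahba).** *Let $T$ be the $n\times m$ matrix $(\phi_\nu(t_i))$. The smoothest functions are exactly the functions*

$$\hat f=\phi_\theta+\sum_{i=1}^n x_iK_{t_i} \tag{2.4}$$

*for which $(\theta,x)$ minimizes $x'\Sigma x$ subject to $T\theta+\Sigma x\in\mathcal R$.*

**Proof.** Apply Lemma 1 with $N=0$. By (2.1), the function (2.4) has sample vector $T\theta+\Sigma x$ and roughness $x'\Sigma x$. ∎

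For boxes this is Theorem 3 of [9], where the polynomial case is attributed to Ritter [8]. The projection argument is the classical one; see also de Boor and Lynch [2].

**Remark.** If $\mathcal R$ is compact, a smoothest function exists. Indeed, by Lemma 1 we need a point of least norm in

$$C=\{v\in V:\ \vec v\in\mathcal R+\operatorname{range}T\}.$$

This is a nonempty subset of a finite-dimensional space, and it is closed because the sum of a compact set and a subspace of $\mathbb R^n$ is closed. If $\mathcal R$ is also convex, so is $C$, and the point is unique. In particular, for $\mathcal R_{ab}$ smoothest functions exist, and any two differ by a member of $\mathcal Q_0$.

## 3. The Statistical Model and a Random Spline

The model of [9] is

$$Y(t)=\phi_\theta(t)+X(t), \tag{3.1}$$

where $\theta\in\mathbb R^m$ is unknown and $X$ is a zero mean Gaussian process with covariance $K$.

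We recall how $N$ is applied to this process. By (2.1), the $K_t$ span a dense subspace of $\mathcal Q_1$, and $\langle K_s,K_t\rangle=E\,X(s)X(t)$. Thus $K_t\mapsto X(t)$ extends to a linear isometry $U$ of $\mathcal Q_1$ onto the closed linear span of the $X(t)$, whose members are jointly normal with mean zero (see Parzen [7]). The random variable to be estimated, defined in (4.18) and (4.19) of [9], is

$$Y_0=N\phi_\theta+Uk_0 .$$

Hence the vector $Z=(Y_0,Y(t_1),\dots,Y(t_n))$ is

$$Z=L\phi_\theta+(Uk_0,\dots,Uk_n). \tag{3.2}$$

Let $p_\theta$ be the normal density of $Z$. Following [9], we call $\hat y_0$ a *maximum likelihood estimate* of $Y_0$ if it is the $y_0$ coordinate of a point at which

$$\sup\{p_\theta(y_0,y):\ \theta\in\mathbb R^m,\ y_0\in\mathbb R,\ y\in\mathcal R\} \tag{3.3}$$

is attained.

The distribution of $Z$ can be singular, even when $\Sigma$ is not; take $Nf=f(t_1)$. In that case $p_\theta$ means, as usual, the continuous density with respect to Euclidean volume on the affine subspace supporting $Z$, and it is zero off that subspace. (A subspace consisting of one point has volume 1.)

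**Theorem 2 (Wahba).** *Let $N$ be any continuous linear functional on $\mathcal H$, and let $\mathcal R\subset\mathbb R^n$ be any set for which an admissible function exists. In the model (3.1), the maximum likelihood estimates of $Y_0$ are exactly the numbers $N\hat f$, where $\hat f$ ranges over the smoothest functions, that is, over the functions described in Theorem 1.*

**Proof.** Take an orthonormal basis $e_1,\dots,e_r$ of $V$, and form the random spline

$$\xi=\sum_{j=1}^r(Ue_j)\,e_j .$$

Since $U$ is an isometry, the $Ue_j$ are independent standard normal variables. So $\xi$ has density proportional to $e^{-\|v\|^2/2}$ on $V$. Since $U$ is linear, $\langle k_i,\xi\rangle=U\big(\sum_j\langle k_i,e_j\rangle e_j\big)=Uk_i$. So (2.2) and (3.2) give, with probability one,

$$Z=L(\phi_\theta+\xi). \tag{3.4}$$

By (2.3), $L$ is one-to-one on $V$, and so it multiplies volumes in $V$ by a fixed positive factor. Therefore

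$$p_\theta(Lf)=c\,e^{-\|P_1f\|^2/2},\qquad f\in\phi_\theta+V, \tag{3.5}$$

with $c>0$ independent of $\theta$ and $f$, and $p_\theta$ vanishes at all other points.

Thus (3.3) is the problem of minimizing the roughness over the admissible $f\in\mathcal Q_0+V$, with $(y_0,y)=Lf$ and in particular $y_0=Nf$. By Lemma 1 there are such $f$, and the minimizers are exactly the smoothest functions. ∎

With $\mathcal R=\mathcal R_{ab}$ this contains Theorem 4 of [9]. By the Remark in Section 2 an estimate then exists, and it is unique if $N$ vanishes on $\mathcal Q_0$.

**Remarks.** The proof in [9] factors the density into a marginal and a conditional part. It then eliminates $\theta$ by generalized least squares, inserts the conditional mean, and matches the outcome with (2.4). These are Lemmas 1 and 4 and the proof of Theorem 2 there. All of these steps disappear once $k_0$ is placed in $V$. Nor is any calculation needed to remove $k_0$ from the answer, since the definition of a smoothest function does not mention $N$.

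The shortest alternative we know is to adapt the two-level minimization of Chen, Hosseini, Owhadi and Stuart [3, §1.1.2], which was given for a different problem without a trend. Let $\Gamma$ be the Gram matrix of $k_0,\dots,k_n$. One solves the minimum norm interpolation problem for each vector $z$, evaluates the minimum as $z'\Gamma^{-1}z$, recognizes this form in the multivariate normal density, and combines the two minimizations. That route contains the projection of Lemma 1, which underlies the interpolation formula. It also requires $\Gamma$ to be nonsingular, so that a separate case or a generalized inverse is needed to reach every $N$. The proof above keeps the projection and replaces the rest by (3.4). It needs the normal density only for independent standard variables, and it has no cases.

The ingredients are not new. Reading $e^{-\|f\|^2/2}$ as a relative likelihood on a Hilbert space goes back at least to Larkin [6]. Bay, Grammont and Maatouk [1, Proposition 1] use this density to identify the constrained mode with the constrained spline when the process is itself finite-dimensional. They reach infinite-dimensional processes by discretization and a limit, for convex constraints which may involve the whole path and which are not treated here. The random spline is the conditional expectation of $X$ given $Uk_0,\dots,Uk_n$, although we did not need this fact. Such components of a Gaussian process appear, written with an inverse Gram matrix, in [4] and [5]. Our contribution is only to observe that, when the estimand is included among the functionals, the orthonormal expansion of this component reduces Wahba's theorem exactly to the finite-dimensional situation.

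## 4. Application to Derivatives

Let $m\ge2$, and let $\mathcal H_m$ consist of the functions on $[0,1]$ with $f^{(m-1)}$ absolutely continuous and $f^{(m)}\in L^2[0,1]$. Put $G_j(t,u)=(t-u)^{j-1}/(j-1)!$ for $u<t$, and $G_j(t,u)=0$ otherwise. With $W$ a Wiener process, let

$$\phi_\nu(t)=\frac{t^{\nu-1}}{(\nu-1)!},\qquad X(t)=\int_0^1G_m(t,u)\,dW(u),\qquad Y=\phi_\theta+X. \tag{4.1}$$

**Theorem 3 (Wahba).** *Let $m\ge 2$, let $t_1,\dots,t_n\in[0,1]$ be distinct, and let $t_0\in[0,1]$. In the model (4.1) with data $\mathcal R_{ab}$, maximum likelihood estimates of the quadratic mean derivative $Y'(t_0)$ exist. They are exactly the numbers $\hat f'(t_0)$, where $\hat f$ minimizes $\int_0^1(f^{(m)})^2$ over $\mathcal H_m$ subject to $a_i\le f(t_i)\le b_i$, $i=1,\dots,n$. Derivatives at an endpoint are one-sided.*

**Proof.** We identify the objects in Theorem 2. Give $\mathcal H_m$ the inner product

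$$\langle f,g\rangle=\sum_{\nu=0}^{m-1}f^{(\nu)}(0)g^{(\nu)}(0)+\int_0^1f^{(m)}g^{(m)} .$$

The $\phi_\nu$ are orthonormal, $\mathcal Q_1$ is defined by $g(0)=\dots=g^{(m-1)}(0)=0$, and the roughness is $\int_0^1(f^{(m)})^2$. Polynomial interpolation supplies an admissible function.

For $g\in\mathcal Q_1$, Taylor's formula gives

$$g(t)=\int_0^1G_m(t,u)g^{(m)}(u)\,du,\qquad g'(t_0)=\int_0^1G_{m-1}(t_0,u)g^{(m)}(u)\,du .$$

So the evaluations and $Nf=f'(t_0)$ are continuous, with $K_t^{(m)}=G_m(t,\cdot)$ and $k_0^{(m)}=G_{m-1}(t_0,\cdot)$. The isometry $g\mapsto\int_0^1g^{(m)}\,dW$ sends $K_t$ to $X(t)$. Hence $X$ has covariance $K$, and this isometry is $U$.

The difference quotients of $G_m(\cdot,u)$ at $t_0$ are bounded by 1 and tend to $G_{m-1}(t_0,u)$ for $u\ne t_0$. They therefore converge in $L^2[0,1]$, so that $X'(t_0)=Uk_0$ and $Y'(t_0)=Y_0$. Theorem 2 and the Remark in Section 2 now apply. ∎

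**Remark.** The choices $t_0=0$ and $t_1=0$ give $k_0=0$ and $k_1=0$ respectively. In either case $Z$ is singular, and the density formula (3.6) of [9] is undefined. Both are covered here, with the density understood as in Section 3.
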